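# Max@k for Exploration: Suboptimal with Any Fixed k, Near-Optimal with a Random k

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing the best of $k$ attempts has been proposed as a way to obtain exploration without a bonus. Its Bayesian form, ReMax, samples from the distribution that maximizes the posterior expected value of the best of $k$ virtual draws. Existing regret guarantees require independent Gaussian posteriors and depend on the gaps between actions. We determine the worst-case Bayesian regret of ReMax over all priors. For every fixed $k\ge2$, with $N$ actions and $T$ rounds, it is $\min\{T,N^{5/4}\sqrt T\}$ up to logarithmic factors, against the minimax rate $\sqrt{NT}$. Tuning $k$ to $N$ and $T$ does not close this gap, and in tabular Markov decision processes every $k$ can incur linear regret for exponentially many episodes. We then show that averaging the objective over a logarithmically distributed $k$ removes both failures. The resulting rule inherits every confidence-interval regret bound up to a constant factor, and is near-minimax for bandits.

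## 1 Introduction

Language models are often judged by the best of several attempts. With binary rewards this gives the pass@k metric [3], and with real rewards it gives max@k. Both are also used as training objectives [13], in the hope that valuing the best attempt will keep uncertain options alive.

ReMax [5, 7] turns this hope into a precise algorithm. The learner holds a posterior over environments, maximizes the posterior expectation of max@k, and executes a single draw from the maximizer. Efficient exploration then has a standard test. Thompson sampling has Bayesian regret $O(\sqrt{NT})$ under every prior [2], and regret polynomial in the size of a tabular Markov decision process (MDP) [8]. Whether ReMax has comparable guarantees has remained open.

We answer this question with three results.

1. For every fixed $k\ge2$, the worst-case Bayesian regret of ReMax is $\widetilde\Theta(\min\{T,N^{5/4}\sqrt T\})$. Even if $k$ depends on $N$ and $T$, it is $\widetilde\Omega(\min\{T,N^{3/4}\sqrt T\})$ (Theorems 3.3 and 3.6).

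2. In MDPs with $O(H)$ states and two actions, every choice of $k$ can suffer linear regret for $2^{\Omega(H)}$ episodes (Theorem 3.7).

3. With a logarithmically distributed $k$, regret is at most seven times the expected total width of any valid confidence intervals, plus a constant. This gives $\widetilde O(\sqrt{NT})$ for bandits, $\widetilde O(d\sqrt T)$ for linear bandits, and polynomial regret for tabular MDPs (Theorem 3.8 and Corollary 3.9).

Retrying is therefore enough for efficient exploration when the objective covers many scales of $k$ at once.

## 2 Background and Related Work

### 2.1 Bayesian Formulation of Exploration

An environment is drawn from a known prior. It assigns an observation distribution to each of $N\ge2$ actions. Each observation includes a reward in $[0,1]$, whose mean for action $a$ is $\theta_a$. The prior may correlate the actions arbitrarily. In round $t$:

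- The learner computes a distribution $\pi_t$ from its history and draws $A_t\sim\pi_t$.
- It receives a fresh observation of action $A_t$, including the reward $R_t$.

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before round $t$. With $\theta^*=\max_a\theta_a$, the Bayesian regret is
$$\mathrm{BR}(T)=\mathbb E\sum_{t=1}^T(\theta^*-\theta_{A_t}).$$

Episodic MDPs are a special case. A round is an episode, the $N$ actions are the deterministic Markov policies, and the observation is the trajectory. We take transitions and rewards to be stationary. Rewards are nonnegative and sum to at most one along any trajectory of at most one episode's length, from any state.

### 2.2 Retry Objectives and ReMax

A *budget* is a positive integer random variable $M$ with finite mean. For a distribution $\pi$ on actions, define
$$V(\pi)=\mathbb E\Big[\max_{i\le M}\theta_{a_i}\,\Big|\,\theta\Big],\qquad J_t(\pi)=\mathbb E_tV(\pi),$$
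where $a_1,a_2,\ldots$ are i.i.d. from $\pi$, and the draws, $M$ and $\theta$ are independent. ReMax chooses $\pi_t\in\arg\max_\pi J_t(\pi)$. The draws $a_i$ are virtual, and only $A_t$ is executed. Standard ReMax uses a *fixed budget* $M=k\ge2$. All our results hold for any measurable rule for choosing among maximizers.

### 2.3 Retry Objectives in Exploration

Koyamada et al. [5] and Nishimori et al. [7] introduced ReMax. The latter report sublinear regret in Bayesian bandit experiments and leave regret bounds open. Tong et al. [12] give the first analysis, for Gaussian rewards and independent flat-prior posteriors. They prove an $O(\sqrt{(k-1)NT\log T})$ frequentist bound whose constant grows polynomially in the inverse of the smallest gap, and they note that it does not directly give a distribution-free bound. For pairwise distinct means, they also prove asymptotically logarithmic regret within a factor $k-1$ of optimal. We use their balance condition for the maximizer. Our lower bound amplifies their observation that competition between similar suboptimal actions can delay the optimal one.

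Yu [14] shows that the pass@k gradient is the pass@1 gradient multiplied by $k(1-p)^{k-1}$, where $p$ is the success probability, and examines this weight at small and large $p$. We apply that identity at each reward threshold.

Tajwar et al. [11] express the log-probability of success as a harmonic mixture of pass@k objectives. Our random budget is a damped version of this mixture. The same distribution of repetitions appears in private hyperparameter tuning [9]. Russo and Van Roy [10] showed that Thompson sampling inherits the guarantees of confidence-bound algorithms. Their proof uses the fact that $A_t$ and the optimal action have the same posterior law. ReMax lacks this property, so Theorem 3.8 needs a different argument.

## 3 Analysis of the Max@k Objective

We first derive the optimality condition for ReMax. We then analyze fixed budgets, and finally the random budget.

### 3.1 The Gradient of the Max@k Objective

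Fix a round and a distribution $\pi$. For $x\in[0,1]$, let $p_x=\pi\{a:\theta_a>x\}$. The best of $M$ draws exceeds $x$ with probability $f(p_x)$, where $f(p)=1-\mathbb E(1-p)^M$. Hence
$$V(\pi)=\int_0^1f(p_x)\,dx.$$
The function $f$ is concave and continuously differentiable, and $p_x$ is linear in $\pi$, so $J_t$ is concave.

Let $\alpha$ be a positive multiple of $f'$, and define
$$X_a=\int_0^{\theta_a}\alpha(p_x)\,dx,\qquad s_a=\mathbb E_tX_a,\qquad\lambda=\sum_a\pi_as_a.$$
We call $s_a$ the *score* of $a$ and $\lambda$ the *level*. Let $e_a$ be the point mass at $a$. By the chain rule, the derivative of $J_t$ in direction $e_a-\pi$ is a fixed positive multiple of $s_a-\lambda$.

**Lemma 3.1 (Score balance; cf. [12, Proposition 1]).** *Let $\pi$ maximize $J_t$ among distributions on a set $B$. Then $s_a\le\lambda$ for $a\in B$, with equality when $\pi_a>0$. If also $s_a<\lambda$ for all $a\notin B$, then every unrestricted maximizer is supported on $B$.*

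*Proof.* Optimality gives $s_a\le\lambda$ on $B$. Since $\lambda$ is the average score, equality holds on the support. Under the last assumption, any $\pi'$ with mass outside $B$ has $\sum_a\pi'_a(s_a-\lambda)<0$, so concavity gives $J_t(\pi')<J_t(\pi)$. ∎

For a fixed budget, $f'(p)=k(1-p)^{k-1}$ as in [14]. We take $\alpha(p)=(1-p)^{k-1}$ until Section 3.5. Each end of this weight creates a difficulty.

**Situation I, small $p_x$:** The weight is bounded. An action that is excellent with small posterior probability has a small score, so minor uncertainty among other actions can exclude it entirely. We call this *distraction*.

**Situation II, large $p_x$:** The weight is exponentially small in $k$. An action that is almost surely best has a tiny score once it receives moderate mass, so unlikely alternatives keep being played. We call this *saturation*.

### 3.2 An Upper Bound for Fixed Budgets

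Put $\bar X=\sum_a\pi_aX_a=\int_0^1p_x(1-p_x)^{k-1}dx$, so that $\lambda=\mathbb E_t\bar X$. For every $\ell\in[0,1]$,
$$\bar X\le\sum_a\pi_a|\theta_a-\ell|,\qquad X_a\ge(\theta_a-V(\pi))_+.\tag{1}$$
For the first inequality, bound the integrand by $1-p_x$ below $\ell$ and by $p_x$ above $\ell$. For the second, $X_a=\mathbb E[(\theta_a-W)_+\mid\theta]$, where $W$ is the best value among $k-1$ draws. Apply Jensen's inequality and $\mathbb E[W\mid\theta]\le V(\pi)$.

Write $\lambda_t$ for the level at $\pi_t$. By (1) and Lemma 3.1,
$$\mathbb E_t[\theta^*-V(\pi_t)]\le\mathbb E_t\sum_a(\theta_a-V(\pi_t))_+\le N\lambda_t.\tag{2}$$

We will show that the level can stay near $\varepsilon$ for only about $\sqrt N/\varepsilon^2$ rounds. The first ingredient is that a high level makes the next observation valuable. We prove this using the linear reward–inaction update [6], which serves only as a comparison policy.

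**Lemma 3.2 (One-step gain).** *Let $\eta=\lambda_t/k$ and $\pi_t'=\pi_t+\eta R_t(e_{A_t}-\pi_t)$. Then $|V(\pi'_t)-V(\pi_t)|\le\lambda_t$ and*
$$\mathbb E_t[V(\pi_t')-V(\pi_t)]\ge\lambda_t^3/4.$$

*Proof.* The update gives $p'_x-p_x=\eta R_t(\mathbf 1\{\theta_{A_t}>x\}-p_x)$. The first claim follows because $f$ is $k$-Lipschitz.

Condition on the history and the environment, and let $A\sim\pi_t$. For $x\le y$, the indicators of $\theta_A>x$ and $\theta_A>y$ have covariance $(1-p_x)p_y\ge0$. Since $(k-1)p(1-p)^{k-2}\le1$,
$$\operatorname{Cov}(\theta_A,X_A)\ge\iint_{x\le y}(1-p_x)\,p_y(1-p_y)^{k-1}\,dx\,dy\ge\frac{k-1}2\bar X^2.$$

Now expand $f(p'_x)$ around $p_x$ and integrate over $x$. The first-order term is $k\eta R_t(X_{A_t}-\bar X)$. Its mean is $k\eta\operatorname{Cov}(\theta_A,X_A)\ge\binom k2\eta\bar X^2$.

Between $p_x$ and $p'_x$ we have $|f''|/2\le\binom k2[(1-p_x)^{k-2}+(k-2)\eta]$. The mean of $(p'_x-p_x)^2$ is at most $\eta^2p_x(1-p_x)$. The mean remainder is therefore at most $\binom k2\eta^2[\bar X+(k-2)\eta]$ in absolute value.

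Averaging over the posterior and using $\mathbb E_t\bar X^2\ge\lambda_t^2$, the gain is at least
$$\binom k2\big[\eta\lambda_t^2-\eta^2\lambda_t-(k-2)\eta^3\big]=\frac{(k-1)(k^2-2k+2)}{2k^2}\lambda_t^3\ge\frac{\lambda_t^3}4.\qquad∎$$

The second ingredient is a family of standard confidence intervals. Let $n_{t,a}$ count the plays of $a$ before round $t$. For $\delta\in(0,1]$, put
$$\beta=2\sqrt{\log(2NT/\delta)},\qquad u_{t,a}=\beta/\sqrt{1+n_{t,a}}.$$
Let $[L_{t,a},U_{t,a}]$ be the empirical mean plus or minus $u_{t,a}/2$, clipped to $[0,1]$. Unplayed actions receive $[0,1]$. Let $\mathcal G$ be the event that all these intervals contain their means for all $t\le T$. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G)\ge1-\delta$.

We use two consequences of $\sum_{j\le n}j^{-1/2}\le2\sqrt n$. If at most $z$ distinct actions are played in a set $\mathcal T$ of rounds, and $y>0$, then
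$$\sum_{t\in\mathcal T}u_{t,A_t}\le2\beta\sqrt{z|\mathcal T|},\qquad\sum_{t\le T}u_{t,A_t}\mathbf 1\{u_{t,A_t}\ge y\}\le\frac{2\beta^2N}y.\tag{3}$$

**Theorem 3.3 (Upper bound).** *There is a universal constant $C$ such that, for every prior and all $k,N,T\ge2$, ReMax with fixed budget $k$ satisfies*
$$\mathrm{BR}(T)\le Ck^{3/2}N^{5/4}\sqrt{T\log T}.$$

*Proof.* We locate the values of the played actions, count the rounds at each level, and sum over levels. Assume $N\le T$, since otherwise the bound is trivial, and take $\delta=T^{-3k-1}$.

**Step 1: Played actions are close to a known value.** Let $\delta_t$ be the posterior probability that some round-$t$ interval fails. Call the round *regular* if $\delta_t\le T^{-3k}$. By Markov's inequality, the expected number of irregular rounds is at most one. Define
$$\ell_t=\max_aL_{t,a},\qquad d_{t,a}=(\ell_t-U_{t,a})_+,\qquad\bar u_t=\sum_a\pi_{t,a}u_{t,a}.$$

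Let $a$ attain $\ell_t$, and suppose that $\pi_{t,b}d_{t,b}>0$. When the intervals hold,
$$X_a-X_b=\int_{\theta_b}^{\theta_a}(1-p_x)^{k-1}dx\ge d_{t,b}\pi_{t,b}^{k-1}.$$
Otherwise $X_a-X_b\ge-1$. Since $s_a\le s_b$, we obtain $(d_{t,b}\pi_{t,b})^{k-1}\le d_{t,b}\pi_{t,b}^{k-1}\le2\delta_t$. Thus, in a regular round,
$$\sum_b\pi_{t,b}d_{t,b}\le2NT^{-3}\le2T^{-2}\le\bar u_t.\tag{4}$$

On $\mathcal G$, every action satisfies $|\theta_a-\ell_t|\le u_{t,a}+d_{t,a}$. In regular rounds on $\mathcal G$, it follows that
$$\sum_a\pi_{t,a}|\theta_a-\ell_t|\le2\bar u_t,\qquad|V(\pi_t)-\ell_t|\le2k\bar u_t.\tag{5}$$
Combining (2), (3) and (5) gives
$$\mathrm{BR}(T)\le N\,\mathbb E\sum_{t\text{ regular}}\lambda_t+6k\beta\sqrt{NT}+2.\tag{6}$$

**Step 2: Three classes of rounds.** Fix $\varepsilon\in[1/T,1]$ and put $D=\varepsilon\sqrt N$. Consider the regular rounds with $\varepsilon<\lambda_t\le2\varepsilon$. Those with $2k\bar u_t>D$ form class 0. Let $t_0$ be the first of the remaining rounds, if there is one. A remaining round is in class 1 if $\ell_t\le\ell_{t_0}+3D$, and in class 2 otherwise.

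Membership in each class is determined before the round is played. Let $\tau_i$ be the expected size of class $i$. By (3) and Jensen's inequality, $D\tau_0/(2k)\le2\beta\sqrt{N\tau_0}$. Hence
$$\tau_0\le16k^2\beta^2/\varepsilon^2.$$
In classes 1 and 2, (5) gives $|V(\pi_t)-\ell_t|\le D$ on $\mathcal G$.

**Step 3: Class 1 leaves little room for improvement.** List its rounds as $t_0<\dots<t_r$. Then
$$V(\pi'_{t_r})-V(\pi_{t_0})=\sum_{i=0}^r\big[V(\pi'_{t_i})-V(\pi_{t_i})\big]+\sum_{i=1}^r\big[V(\pi_{t_i})-V(\pi'_{t_{i-1}})\big],$$
where both sides are read as zero if the class is empty.

By Lemma 3.2, the first sum has expectation at least $\varepsilon^3\tau_1/4$. The distribution $\pi'_{t_{i-1}}$ is known before round $t_i$, and $\pi_{t_i}$ maximizes $J_{t_i}$. Each term of the second sum therefore has nonnegative conditional expectation. The left side is at most $5D+2\varepsilon$ on $\mathcal G$, and is always at most one. Its expectation is thus at most $5D+2\varepsilon+\delta\le8D$, which gives
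$$\tau_1\le32\sqrt N/\varepsilon^2.$$

**Step 4: Class 2 has few competitive actions.** Call $a$ *high* if $\theta_a\ge V(\pi_{t_0})+D$. Let $Z$ count the high actions, with $Z=0$ if $t_0$ does not exist. Applying (2) in round $t_0$ gives
$$\mathbb EZ\le2N\varepsilon/D=2\sqrt N.$$

On $\mathcal G$, in a class 2 round, an action that is not high has $\theta_a<\ell_{t_0}+2D<\ell_t-D$. Hence $u_{t,a}+d_{t,a}>D$, and so
$$|\theta_a-\ell_t|\le u_{t,a}\mathbf 1\{u_{t,a}\ge D/2\}+2d_{t,a}.$$
For high actions we use $|\theta_a-\ell_t|\le u_{t,a}+d_{t,a}$. By (1), (3), (4) and Cauchy–Schwarz,
$$\varepsilon\tau_2\le\mathbb E\sum_{t\text{ in class 2}}|\theta_{A_t}-\ell_t|\le2\beta\sqrt{2\sqrt N\,\tau_2}+\frac{4\beta^2N}D+\frac4T+T\delta.$$
The last three terms sum to at most $7\beta^2\sqrt N/\varepsilon$. Solving the quadratic inequality gives
$$\tau_2\le20\beta^2\sqrt N/\varepsilon^2.$$

**Step 5: Summing over levels.** We have shown that $\tau_0+\tau_1+\tau_2\le\Gamma/\varepsilon^2$, where $\Gamma=(16k^2+52\sqrt N)\beta^2$. Let $\varepsilon_0=2\sqrt{\Gamma/T}$ and apply this bound at each $\varepsilon=2^j\varepsilon_0\le1$ with $j\ge0$. Then
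$$\mathbb E\sum_{t\text{ regular}}\lambda_t\le\varepsilon_0T+\frac{4\Gamma}{\varepsilon_0}=4\sqrt{\Gamma T}.$$
Substituting into (6), with $\beta^2=O(k\log T)$, proves the theorem. ∎

### 3.3 Lower Bounds from Distraction and Saturation

To match the exponent $5/4$, we build a ladder of mediocre actions. Each stage keeps ReMax occupied and then reveals the next stage. Meanwhile a much better action remains hidden.

**Lemma 3.4 (Distraction).** *There are universal constants $c,N_0>0$ such that, for $N\ge N_0$, $2\le k\le\sqrt N$ and $T\ge1$, some prior gives*
$$\mathrm{BR}(T)\ge c\min\Big\{T,\frac{N^{5/4}\sqrt T}{k\log N}\Big\}.$$
*The learner observes only rewards.*

*Proof.* We define the prior, identify the maximizer while the current stage is unresolved, and show that stages are unlikely to be resolved.

**Step 1: The prior.** Set
$$m=\Big\lceil\frac{\sqrt N}{14k}\Big\rceil,\qquad n=\lfloor N/2\rfloor,\qquad\zeta=\log(8N),$$
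$$\sigma=\min\Big\{\frac kN,\frac1\zeta\sqrt{\frac{km}{1920T}}\Big\},\qquad\rho=\frac{480\zeta^2\sigma^2}k,\qquad h=\frac{n\sigma}{21k}.$$
Then $\sqrt N/14\le km\le\sqrt N$, $\rho T\le m/4$ and $h\le1/42$. For large $N_0$ we also have $m\sigma\le1/8$, $\rho\le1/2$ and $40\zeta^2\sigma^2\le1$.

There are $n$ *hidden* actions. A uniformly random one is Bernoulli with mean $1/2+h$, and the others always pay zero.

The ladder has $m$ stages. Stage 1 is a single group of $k$ actions. Each later stage has $21km$ groups of $k$ actions. The ladder thus uses $k$ actions if $m=1$, and at most $21k^2m^2\le3N/7$ otherwise. Unused actions pay zero.

In each stage, a uniformly random group is *live* and the others pay zero. The live group of stage $j$ has a uniformly random *leader* with mean $y_j+\sigma$, where $y_j=1/2+(j-1)\sigma$. Its other members have mean $y_j$. All these choices are independent.

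A live action with mean $\theta$ pays as follows. With probability $\rho$ it pays a *signal* $1/2\pm z$, with a uniform sign. Here $z\in(0,1/2)$ encodes the live group of the next stage, and $z$ is constant in the last stage. Otherwise the reward is Bernoulli with parameter $1/2+(\theta-1/2)/(1-\rho)\in[1/2,3/4]$. The overall mean is $\theta$, as required.

**Step 2: ReMax stays in the current group.** Start at stage 1 and advance the current stage after each signal. Suppose that so far only the then-current live group has been played, and that the current stage is $j$. The good hidden action and the later live groups then still have their prior laws.

For $a$ in the current live group, let $\Lambda_a$ be the log-likelihood ratio of its Bernoulli rewards, comparing leader with non-leader. The posterior probability $q_a$ that $a$ is the leader is proportional to $e^{\Lambda_a}$. Call the history *safe* if $|\Lambda_a|\le1$ throughout the group. In that case $q_{\max}\le e^2q_{\min}$ and $q_{\min}\ge e^{-2}/k$.

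At a safe history, let $\pi$ maximize $J_t$ on this group. Its members have scores $s_a=\sigma q_a(1-\pi_a)^{k-1}$. Some member has mass at most $1/k$, so Lemma 3.1 gives
$$\lambda\ge\sigma q_{\min}/e>\sigma/(21k).$$

Since $p_x=1$ for $x<y_j$, every action has $X_a\le(\theta_a-y_j)_+$. A hidden action therefore has score at most $h/n=\sigma/(21k)$. An action in a later stage has score at most $m\sigma/(21km)=\sigma/(21k)$. All remaining actions outside the group have score zero. By Lemma 3.1, ReMax plays only the current live group.

Moreover, if $\pi_a>0$ then $s_a=\lambda$ implies $(1-\pi_a)^{k-1}\ge e^{-3}$. Hence $\pi_a\le3/(k-1)\le6/k$.

**Step 3: The history stays safe.** Condition on the environment. The two Bernoulli parameters in a group differ by at most $2\sigma$. An increment $\xi$ of $\Lambda_a$ therefore has range at most $12\sigma$. Up to sign, its mean is a Bernoulli KL divergence, which is at most $(2\sigma)^2/(3/16)<22\sigma^2$. Hoeffding's lemma gives
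$$\mathbb Ee^{\pm\zeta\xi}\le e^{40\zeta^2\sigma^2}\le1+80\zeta^2\sigma^2.$$

From the start of a stage, consider $e^{\pm\zeta\Lambda_a}\mathbf 1\{\text{the stage has not ended}\}$, stopped at the first unsafe history. In one round, its conditional mean is multiplied by at most
$$(1-\rho)\big(1+(6/k)\,80\zeta^2\sigma^2\big)=1-\rho^2.$$
It is thus a nonnegative supermartingale starting at one. The maximal inequality and a union bound over signs, members and stages bound the probability of reaching an unsafe history by $2kme^{-\zeta}\le1/4$.

By Markov's inequality, the probability of $m$ signals within $T$ rounds is at most $\rho T/m\le1/4$. So with probability at least $1/2$, all $T$ rounds are spent on the ladder. For large $N_0$, each such round has regret at least
$$h-m\sigma\ge\frac\sigma k\Big(\frac n{21}-\sqrt N\Big)\ge\frac{N\sigma}{50k}.$$
Substituting $\sigma$ and using $km\ge\sqrt N/14$ completes the proof. ∎

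A larger budget weakens distraction, but it strengthens saturation.

**Lemma 3.5 (Saturation).** *For all $N,k\ge2$ and $T\ge1$, some prior on Bernoulli bandits gives*
$$\mathrm{BR}(T)\ge\frac{\min\{T,\sqrt{kNT}\}}{32e\,(2N-2)^{1/(k-1)}}.$$

*Proof.* Let $\Delta=\frac18\min\{1,\sqrt{kN/T}\}$. The null environment has prior mass $1/2$. In it, $\theta_1=1/2+\Delta$ and all other means are $1/2$. The remaining mass is split equally among alternatives $j=2,\dots,N$, where alternative $j$ raises $\theta_j$ to $1/2+2\Delta$.

Let $Q_t$ be the largest posterior probability of an alternative, attained at $j$. At $\pi=\pi_t$,
$$s_1\le\Delta(1-\pi_1)^{k-1},\qquad s_j\ge\Delta Q_t(1-\pi_j)^{k-1}\ge\Delta Q_t\pi_1^{k-1}.$$
Either $\pi_1=0$ or $s_1\ge s_j$. In both cases, $1-\pi_1\ge\frac12Q_t^{1/(k-1)}$.

Let $Y_j$ be the likelihood ratio of alternative $j$ to the null before round $t$, and let $Y$ be the average of the $Y_j$. Then $Q_t\ge Y/((N-1)(1+Y))$. Under the null, $\mathbb E_0Y=1$. Also $\sum_j\mathbb E_0\log(1/Y_j)\le16\Delta^2T$, because each play contributes KL divergence at most $-\frac12\log(1-16\Delta^2)\le16\Delta^2$. Jensen's inequality yields
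$$\mathbb E_0\log(1/Q_t)\le\log(2N-2)+\frac{16\Delta^2T}{N-1}\le\log(2N-2)+k-1.$$
A second application gives $\mathbb E_0Q_t^{1/(k-1)}\ge e^{-1}(2N-2)^{-1/(k-1)}$. The claim follows from $\mathrm{BR}(T)\ge\frac\Delta2\sum_t\mathbb E_0(1-\pi_{t,1})$. ∎

**Theorem 3.6 (Lower bound).** *There is a universal $c>0$ such that, for all $N,k\ge2$ and $T\ge1$, some prior forces ReMax with fixed budget $k$ to have*
$$\mathrm{BR}(T)\ge c\min\Big\{T,\Big(\frac{N^{5/4}}k+\sqrt{kN}\Big)\frac{\sqrt T}{\log N}\Big\}\ge c\min\Big\{T,\frac{N^{3/4}\sqrt T}{\log N}\Big\}.$$

*Proof.* If $N<N_0$, Lemma 3.5 suffices after adjusting $c$. Suppose $N\ge N_0$. For $k\le\sqrt N$, the first summand is the larger, and Lemma 3.4 applies. For $k>\sqrt N$, the second is the larger, and Lemma 3.5 applies with $(2N-2)^{1/(k-1)}\le(2k^2)^{1/(k-1)}\le8$. The larger summand is always at least $N^{3/4}$. ∎

Together with the trivial bound $\mathrm{BR}(T)\le T$, Theorems 3.3 and 3.6 show that the worst-case regret for each fixed $k$ is $\widetilde\Theta(\min\{T,N^{5/4}\sqrt T\})$.

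### 3.4 Exponential Delay in Tabular MDPs

A small MDP can hide its best policy among exponentially many candidates. We combine the classical combination lock with a distraction.

**Theorem 3.7 (Exponential delay).** *Let $k\ge2$ and $1\le T\le2^{H/3-2}$. There is a prior on MDPs with at most $2H+2$ states, two actions per state and horizon $H+1$, under which ReMax with fixed budget $k$ has $\mathrm{BR}(T)\ge T/200$.*

*Proof.* Suppose first that $k>T$. Let the first action select one of the two arms of Lemma 3.5 and then lead to a zero-reward sink. The objective depends only on the total mass given to each first action, so that lemma gives regret at least $T/(64e)$.

Now let $k\le T$, $m=\lceil\log_2k\rceil\le H$ and $\sigma=1/(8T)$. The first action chooses between two branches.

- The *lock* is a chain of $H$ states with a uniformly random binary code. Entering the whole code pays one. Any mistake leads to the sink.
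- The *distraction* moves to one of $m$ states uniformly at random. In state $i$, action $b$ pays a Bernoulli reward with mean $1/2+\sigma\mathbf 1\{b=\xi_i\}$. The vector $\xi\in\{0,1\}^m$ is uniform and independent of the code.

Both branches end in the sink.

Suppose that the lock has not been tried. The likelihoods of any two values of $\xi$ have ratio at least $(1-4\sigma)^T\ge1/2$, so every value has posterior probability at least $2^{-m-1}$.

Maximize $J_t$ over policies that choose the distraction. Some pattern of $m$ answers receives mass at most $2^{-m}\le1/k$. When this pattern equals $\xi$, it beats every other pattern by at least $\sigma/m$. Lemma 3.1 therefore gives
$$\lambda\ge2^{-m-1}\frac\sigma m\Big(1-\frac1k\Big)^{k-1}\ge\frac1{32eTk^2}\ge\frac1{87T^3}>2^{-H-1}.$$

A policy that tries the lock has value one with probability $2^{-H}$, and zero otherwise. Since $p_x=1$ for $x<1/2$, its score is at most $2^{-H-1}$. By Lemma 3.1 and induction, the lock is never tried. Every episode has regret at least $1/2-\sigma\ge3/8$. ∎

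### 3.5 Efficient Exploration with a Random Budget

Avoiding both failures calls for a weight that is large near $p=0$ and does not vanish near $p=1$. For $\gamma\in(0,1]$, define the *logarithmic budget* by
$$\mathbb P(M=k)=\frac{(1+\gamma)^{-k}}{k\log(1+1/\gamma)},\qquad k=1,2,\dots$$
Summing the geometric series for $f'(p)=\mathbb E[M(1-p)^{M-1}]$ shows that we may take $\alpha(p)=1/(p+\gamma)$. ReMax then maximizes
$$\mathbb E_t\int_0^1\log(p_x+\gamma)\,dx.$$
The budget is averaged inside the objective, so one distribution must serve all values of $k$.

**Theorem 3.8 (Reduction to confidence intervals).** *Let $0\le L_{t,a}\le U_{t,a}\le1$ be any functions of the history before round $t$. Suppose that, for each $t$, with probability at least $1-\delta$ all actions satisfy $\theta_a\in[L_{t,a},U_{t,a}]$. Then ReMax with the logarithmic budget satisfies*
$$\mathrm{BR}(T)\le7\,\mathbb E\sum_{t=1}^T(U_{t,A_t}-L_{t,A_t})+17T\sqrt\delta+\gamma NT.$$

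The algorithm does not need to know the intervals.

*Proof.* We bound the level from below by the optimal value, and from above by the played value plus interval widths.

Fix a round and drop its index from $\pi,L,U$. Let $G$ be the event that all its intervals hold, and put
$$\delta_t=\mathbb P_t(G^c),\qquad\ell=\max_aL_a,\qquad w=\sum_a\pi_a(U_a-L_a).$$
For any set $B$ with $\pi(B)>0$, averaging the equalities in Lemma 3.1 gives
$$\lambda=\mathbb E_t\int_0^1r_B(x)\,dx,\qquad r_B(x)=\frac{\pi\{a\in B:\theta_a>x\}}{\pi(B)(p_x+\gamma)}\le\min\Big\{\frac1{\pi(B)},\frac1{p_x+\gamma}\Big\}.\tag{7}$$

**Step 1: The level is nearly the optimal value or more.** For $x<\theta^*$, we have $\sum_a(\pi_a+\gamma)\mathbf 1\{\theta_a>x\}\ge p_x+\gamma$. Therefore
$$\mathbb E_t\theta^*\le\sum_a(\pi_a+\gamma)s_a\le(1+\gamma N)\lambda.$$
Since $\theta^*\le1$, this implies $\lambda\ge\mathbb E_t\theta^*-\gamma N$.

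**Step 2: Dominated actions have little mass.** For $y\in(0,1]$, let $B_y=\{a:U_a\le\ell-y\}$, and suppose that $\pi(B_y)>0$. On $G$, the function $r_{B_y}$ vanishes above $\ell-y$. Comparing (7) with the score of an action attaining $\ell$ gives
$$\mathbb E_t\Big[\mathbf 1_G\int_0^\ell\frac{dx}{p_x+\gamma}\Big]\le\lambda\le\mathbb E_t\Big[\mathbf 1_G\int_0^{\ell-y}\frac{dx}{p_x+\gamma}\Big]+\frac{\delta_t}{\pi(B_y)}.$$
As $p_x+\gamma\le2$, we get $(1-\delta_t)\,y\,\pi(B_y)\le2\delta_t$, and hence $y\,\pi(B_y)\le3\delta_t$. Thus $\pi(B_y)\le\min\{1,3\delta_t/y\}\le\sqrt{3\delta_t/y}$, and
$$\sum_a\pi_a(\ell-U_a)_+=\int_0^1\pi(B_y)\,dy\le4\sqrt{\delta_t}.$$
It follows that the expected shortfall below $\ell$ satisfies
$$v:=\mathbb E_t\sum_a\pi_a(\ell-\theta_a)_+=\mathbb E_t\int_0^\ell(1-p_x)\,dx\le w+4\sqrt{\delta_t}+\delta_t.$$

**Step 3: Narrow intervals bound the level.** Let $B=\{a:U_a-L_a\le2w\}$. By Markov's inequality, $\pi(B)\ge1/2$. We bound $r_B$ on three ranges.

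- Below $\ell$, we have $r_B(x)\le\min\{2,1/p_x\}\le1+2(1-p_x)$.
- Between $\ell$ and $\ell+2w$, we have $r_B(x)\le2$.
- Above $\ell+2w$, it vanishes on $G$ and is at most $2$ otherwise.

By (7), $\lambda\le\ell+2v+4w+2\delta_t$. Since $\mathbb E_t\theta_{A_t}\ge\ell-v$, Steps 1 and 2 give
$$\mathbb E_t[\theta^*-\theta_{A_t}]\le3v+4w+2\delta_t+\gamma N\le7w+17\sqrt{\delta_t}+\gamma N.$$
Sum over rounds and use $\mathbb E\sqrt{\delta_t}\le\sqrt\delta$. ∎

**Corollary 3.9 (Regret with a random budget).** *Let $T\ge2$ and $\gamma\le1/(NT)$. Under every prior, ReMax with the logarithmic budget has Bayesian regret*

1. *$O(\sqrt{NT\log(NT)})$ with $N$ actions;*
2. *$O(d\sqrt T\log T)$ if $\theta_a=\langle\phi_a,\omega\rangle$, with known $\phi_a$ and unknown $\omega$ in the unit ball of $\mathbb R^d$;*
3. *$\widetilde O(S\sqrt{KHT}+S^{3/2}KH)$ in MDPs with $S$ states, $K$ actions per state and horizon $H$.*

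*Proof.* Apply Theorem 3.8 with $\delta=T^{-2}$, so that its last two terms total at most $18$. The intervals of Section 3.2 and inequality (3) give the first claim.

For the second, let $\Sigma_t=I+\sum_{i<t}\phi_{A_i}\phi_{A_i}^\top$, and let $\hat\omega_t$ be the ridge estimate. Theorem 2 of [1] gives $\|\hat\omega_t-\omega\|_{\Sigma_t}\le b=O(\sqrt{d\log T})$ for all $t\le T$, with probability at least $1-T^{-2}$. Lemma 11 of [1] gives $\sum_t\|\phi_{A_t}\|^2_{\Sigma_t^{-1}}\le2d\log(1+T/d)$. Use the intervals $\langle\phi_a,\hat\omega_t\rangle\pm b\|\phi_a\|_{\Sigma_t^{-1}}$, with endpoints clipped to $[0,1]$, and apply Cauchy–Schwarz.

For the third, we use confidence sets as in [4, 8]. Let $n_t(z)$ count the visits to a state–action pair $z$ before episode $t$. Keep the MDPs of the class in Section 2.1 for which, at every $z$, the deviation from the empirical mean reward plus the $\ell_1$ deviation from the empirical transition law is at most $b/\sqrt{1+n_t(z)}$. Hoeffding's inequality, applied to the reward and to each subset of next states, shows that $b=O(\sqrt{S\log(SKHT)})$ gives failure probability at most $T^{-2}$. Let $L_{t,a}$ and $U_{t,a}$ be the infimum and supremum of the value of policy $a$ over this set, using $[0,1]$ if the set is empty.

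Suppose that the true MDP is in the set. All value functions lie in $[0,1]$, so telescoping the Bellman equations bounds $U_{t,a}-L_{t,a}$ by the expectation of $4b\sum_{i\le H}(1+n_t(z_i))^{-1/2}$ along a trajectory of policy $a$ in the true MDP. Each pair has at most $2H$ visits in episodes that begin with $n_t(z)<H$. In any later episode, its $j$th visit has $n_t(z)\ge j/2$. The total expected width is therefore $O(b(SKH+\sqrt{SKHT}))$. ∎

The first bound is minimax up to its logarithm, since for $T\ge N$ every algorithm has regret $\Omega(\sqrt{NT})$ under some prior (see [2]). On the MDPs of Theorem 3.7, the third bound is $\widetilde O(\mathrm{poly}(H)\sqrt T)$.

## 4 Discussion and Conclusion

We have determined how well posterior optimization of max@k explores in the worst case.

With a fixed budget, the regret grows as $\sqrt T$ under every prior, up to logarithms, but the dependence on the number of actions is $N^{5/4}$. At level $\varepsilon$, ReMax can ignore a hidden improvement of order $N\varepsilon$, and that level can last for about $\sqrt N/\varepsilon^2$ rounds. These two quantities produce the exponent. A larger budget trades this distraction for saturation, and in MDPs no budget avoids an exponential delay.

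With a logarithmic budget, the gradient weight becomes $1/(p+\gamma)$ and the usual confidence-bound guarantees return. If $\theta$ is the indicator of a single best action, the limiting objective as $\gamma\to0$ is the expected log-probability of that action, whose maximizer is Thompson sampling. The random budget extends this rule to real-valued rewards through a retry objective.

Our bounds match for each fixed $k$, but they do not determine the exact joint dependence on $k$ and $N$. The hard priors are correlated and depend on $k$ and $T$, so better rates may hold for independent priors. The MDP results concern retries of whole policies and do not cover state-by-state surrogates. Finally, the guarantees assume exact posteriors and exact maximization. Efficiently optimizing the logarithmic objective over large policy classes remains open.

## Broader Impact Statement

This paper proves mathematical results about exploration objectives. They may inform the choice of retry budgets in training, and they involve no data or deployed system.
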